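# Limits of Fixed Point Estimation from the Path of a Scalar Monte Carlo Algorithm with Additive Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu, Baines and Wang estimate the fixed point of a stochastic optimization algorithm by regressing each iterate on its predecessor. They assume that the iterates have a stationary density which is positive at the fixed point. We determine what is possible without this assumption for scalar updates with additive i.i.d. errors of mean zero and variance one, when the update map has $k\ge2$ bounded derivatives and slope in $[\rho_0,\rho_1]$, where $0<\rho_0<\rho_1<1$. Consistent estimation over this class is possible if and only if $\rho_0\ge 1/2$. The minimax error after $t$ iterations is then $\exp\{-\Theta(\sqrt{\log t})\}$, even if the errors are required to have a smooth positive density. As the slope interval shrinks to a point $\rho\in(1/2,1)$, the constant in the exponent tends to $k\sqrt{2\gamma(\rho)}$, where $\gamma(\rho)$ measures how well numbers can be approximated by sums of few powers of $\rho$. For $\rho_0\ge1/2$, a kurtosis bound $\kappa$ restores a polynomial rate, with exponent of order $1/\log\kappa$ for large $\kappa$. With a state-dependent error scale, or with two parameters, identification can fail at every contraction rate.

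**Keywords:** MCEM algorithm; Minimax rate; Nonparametric autoregression; Small ball probability; Expansions in non-integer bases.

## 1 Introduction

If the E-step of the EM algorithm (Dempster et al., 1977) is simulated with a fixed Monte Carlo sample size (Wei and Tanner, 1990), the iterates do not converge but form a Markov chain. Xu, Baines and Wang (2014), hereafter XBW, treat successive iterates of such an algorithm as regression data for the noise-free update map, and solve for the fixed point $\theta^*$ of the fitted map. For unbiased updates, their local linear estimator has almost sure error $O\{(\log t/t)^{2/5}\}$ after $t$ iterations. Their condition C4 requires the stationary distribution of the chain to have a positive density near $\theta^*$. The user has no direct control of this distribution, since the algorithm generates its own design points. We ask how far the result can be improved by dropping C4, or by making the rate uniform over the error law.

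Earlier work takes the amount of data near the target as an input. Härdle and Nixdorf (1987) and Nazin et al. (1992) estimate the root of a regression function from an uncontrolled random design, the latter at the optimal rate. Gaïffas (2005) finds pointwise minimax rates when the design density vanishes at a prescribed speed. The closest result is that of Delattre and Gaïffas (2011), who cover autoregressions without any mixing assumption. Their bound is a random rate that depends on the time spent near the target, and they obtain a deterministic rate after assuming mixing and a power law for the local design mass. Recent lower bounds concern algorithms that may query the map anywhere (Shehu, 2026), or the estimation of a limiting covariance from one trajectory (Belomestny et al., 2026). To our knowledge, it has not been determined whether, and how often, a noisy contraction must approach its own fixed point.

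We answer this for smooth increasing scalar contractions with additive i.i.d. errors of mean zero and variance one. If slopes below $1/2$ are allowed, the path need not identify $\theta^*$. If all slopes are at least $1/2$, one estimator is consistent for every error law, including discrete ones, so C4 can be removed. For EM the slope at $\theta^*$ is the fraction of missing information, so the guarantee applies to the slower algorithms. The best uniform rate is $\exp\{-\Theta(\sqrt{\log t})\}$, and we find its exact constant in the limit of a narrow slope interval. In particular, no power of $t$ is attainable uniformly over the models that satisfy the conditions of XBW.

The least favorable models are linear with two-point errors, and their stationary laws are biased Bernoulli convolutions. It is classical that the support of these laws changes from a Cantor set to an interval at slope $1/2$, and Jordan et al. (2011) relate their local masses to digit frequencies. Our main technical contribution is a lower bound on the stationary mass near $\theta^*$ that holds for all error laws at once and for nonlinear maps. For linear maps it is sharp on the logarithmic scale. It differs from the small deviation results of Aurzada (2008), which concern the lower endpoint of a geometric series of nonnegative variables with a fixed law.

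Section 2 defines the estimator and states the main results. Section 3 draws the consequences for stopping rules, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Methodology and Theory

We use the update model of XBW with a constant error scale, which we take as the unit of measurement:
$$X_0=0,\qquad X_{i+1}=m(X_i)+\varepsilon_i. \tag{2.1}$$
Only $X_0,\dots,X_t$ are observed, and the target is the solution of $m(\theta^*)=\theta^*$.

### 2.1 Conditions and Minimax Risk

Fix $0<\rho_0<\rho_1<1$, an integer $k\ge2$ and $L>0$.

**A1.** The $\varepsilon_i$ are i.i.d. with a law $\nu$ of mean zero and variance one.

**A2.** The map $m$ satisfies $\rho_0\le m'\le\rho_1$ on $\mathbb R$, and $\theta^*\in[-1,1]$.

**A3.** The map $m$ is $k$ times continuously differentiable, and $|m^{(j)}|\le L$ for $2\le j\le k$.

For $k=3$ these imply conditions C1, C2 and C5 of XBW, and also C3 after a change of units. They imply neither C4 nor strong mixing (Andrews, 1984), and we use neither. The minimax risk is
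$$R_t=\inf_{\hat\theta}\ \sup_{(m,\nu)}E\,|\hat\theta(X_0,\dots,X_t)-\theta^*|,$$
where the supremum is over all models satisfying A1–A3. We write $R_t(\kappa)$ when the supremum is further restricted by $E\varepsilon_i^4\le\kappa$. The positive constants $c$ and $C$ may change from line to line, but never depend on $m$, $\nu$, $t$ or $\kappa$.

### 2.2 Estimation of the Update Map on Visited Cells

The path may leave gaps at every scale, so we estimate $m$ only where it has often been observed. Let $1/\delta$ be a positive integer, and divide $[-2,2)$ into cells of length $\delta$. Call a cell $I$ *full* if it contains at least $\delta^{-4}$ of $X_0,\dots,X_{t-1}$. For a full cell, let $x_I$ be its midpoint and let $\bar X_I$ be the average of the iterates that immediately follow its first $\delta^{-4}$ visits.

Let $\mathcal C_t$ be the set of fixed points of all maps $\tilde m$ that satisfy A2–A3 and
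$$|\tilde m(x_I)-\bar X_I|<2\delta\quad\text{for every full cell } I. \tag{2.2}$$
Our estimator is $\hat\theta_t=\sup\mathcal C_t$, with $\hat\theta_t=-1$ if $\mathcal C_t$ is empty. It is measurable because, for a given family of full cells, it is lower semicontinuous in the averages. Constraining local averages of residuals is a familiar device; see Davies and Kovac (2001).

**Lemma 1.** *Under A1–A3 and for fixed $\delta$, with probability at least $1-4\delta$ the true map satisfies (2.2) for all $t$, so that $\theta^*\in\mathcal C_t$ for all $t$.*

### 2.3 The Threshold and the Optimal Rate

**Theorem 1.** *Consider the class defined by A1–A3.*

*(i) If $\rho_0<1/2$, two models in the class have different fixed points and the same law for the entire path. In particular, $\inf_tR_t>0$.*

*(ii) If $\rho_0\ge1/2$, then for all large $t$,*
$$\exp\{-C\sqrt{\log t}\}\le R_t\le\exp\{-c\sqrt{\log t}\}. \tag{2.3}$$
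*The upper bound is attained by $\hat\theta_t$ with $1/\delta=\lceil\exp\{(\log t)^{3/4}\}\rceil$. When recomputed only at times $t=2^j$, this estimator converges almost surely to $\theta^*$ in every model of the class.*

The constant in (2.3) comes from an approximation problem. For $1/2<\rho<1$, let $S_w$ be the set of sums of at most $w$ distinct terms from $1,\rho,\rho^2,\dots$, including the empty sum. Define
$$\Delta_w=\max_{0\le x\le1}\operatorname{dist}(x,S_w),\qquad \gamma(\rho)=\limsup_{w\to\infty}\frac{\log(1/\Delta_w)}{w}. \tag{2.4}$$

**Theorem 2.** *For every $\rho\in(1/2,1)$, the minimax risk under A1–A3 satisfies*
$$\lim_{\rho_0\uparrow\rho,\ \rho_1\downarrow\rho}\ \limsup_{t\to\infty}\left|\frac{\log(1/R_t)}{\sqrt{\log t}}-k\sqrt{2\gamma(\rho)}\right|=0. \tag{2.5}$$
*The same holds for the maximal risk of the estimator in Theorem 1(ii).*

Informally, the rate arises as follows. Suppose that the error is a large positive jump with probability $p$, and a small negative constant otherwise. Between jumps the chain settles at a distance of order $\sqrt p$ from $\theta^*$. For a badly chosen $p$, coming within $h$ of $\theta^*$ takes about $\log(\sqrt p/h)/\gamma$ well-timed jumps. This is least likely when $p\approx h$, where its probability is about $\exp\{-\log^2(1/h)/(2\gamma)\}$. Setting this equal to $1/t$ gives the radius $h$ of an unvisited interval, inside which the fixed point can be moved by order $h^k$.

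**Remark 1.** All our bounds on $R_t$ and $R_t(\kappa)$ remain valid if $\nu$ is restricted to mixtures of two nondegenerate normal laws, even when $\nu$ is revealed to the user. Such models satisfy C4. This does not contradict XBW, whose rate concerns one model at a time.

The next result evaluates $\gamma$.

**Proposition 1.** *(i) For $1/2<\rho<1$ we have $\log\{1/(1-\rho)\}\le\gamma(\rho)<\infty$, and $\gamma(\rho)\sim\log\{1/(1-\rho)\}$ as $\rho\to1$.*

*(ii) For $1/2<\rho<(\sqrt5-1)/2$ we have $\gamma(\rho)=\log(1/\rho)/\alpha(\rho)$, where*
$$\alpha(\rho)=\sup\{\alpha>0:\Phi(\alpha)<1\},\qquad\Phi(\alpha)=(1-\rho)\sum_{j\ge1}\lceil j\alpha\rceil\rho^j .$$

For example, $\Phi(1/2)=\rho/(1-\rho^2)$ and $\Phi(1/2+)=\rho+\rho^2/(1-\rho^2)$. Hence $\alpha(\rho)=1/2$ for $0.555\le\rho\le0.618$, and the constant in (2.5) is then $2k\sqrt{\log(1/\rho)}$.

The function $\alpha$ is the known devil's staircase that gives the largest frequency of ones in greedy expansions in base $1/\rho$ (Rényi, 1957; Boyland et al., 2016). Dettmann (2025) studies the closely related minimal mean digit. We claim no novelty for the arguments behind Proposition 1, and include them to keep the paper self-contained.

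### 2.4 Estimation with Bounded Kurtosis

A bound on the fourth moment limits how rare the jumps can be, and restores a polynomial rate.

**Theorem 3.** *Assume A1–A3 with $\rho_0\ge1/2$. For every sufficiently large $\kappa$, and then all sufficiently large $t$,*
$$t^{-C/\log\kappa}\le R_t(\kappa)\le t^{-c/\log\kappa}.$$
*Moreover, for every $\rho\in(1/2,1)$,*
$$\lim_{\rho_0\uparrow\rho,\ \rho_1\downarrow\rho}\ \limsup_{\kappa\to\infty}\ \limsup_{t\to\infty}\left|\log\kappa\cdot\frac{\log\{1/R_t(\kappa)\}}{\log t}-k\gamma(\rho)\right|=0.$$

The kurtosis enters the exponent because the errors also generate the design.

### 2.5 Stationary Mass Near the Fixed Point

The upper bounds above follow from Lemma 3 in the Appendix, which bounds the stationary mass of short intervals near $\theta^*$. For linear maps it gives the following sharp statement.

**Theorem 4.** *Let $1/2<\rho<1$. As $h\to0$,*
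$$\inf_\nu P\Big(\Big|\sum_{j\ge0}\rho^j\varepsilon_j\Big|\le h\Big)=\exp\Big\{-\{1+o(1)\}\frac{\log^2(1/h)}{2\gamma(\rho)}\Big\},$$
*where the infimum is over all error laws satisfying A1.*

## 3 Convergence Criteria

The same limits apply when the run length depends on the data. Call a stopping rule, together with its reported estimate, *reliable at tolerance $\tau$* if in every model satisfying A1–A3 the probability of stopping with an error larger than $\tau$ is at most $1/10$. Let $t(\tau)$ be the least $t$ such that some reliable rule stops by time $t$ with probability at least $3/4$ in every such model.

**Corollary 1.** *If $\rho_0<1/2$, then $t(\tau)=\infty$ for all small $\tau$. If $\rho_0\ge1/2$, then for all small $\tau$,*
$$\exp\{c\log^2(1/\tau)\}\le t(\tau)\le\exp\{C\log^2(1/\tau)\}.$$

The upper bound is attained by the following procedure.

1. Fix $\delta\le1/40$ of the order of a sufficiently small multiple of $\tau$.
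2. Run the algorithm until $\mathcal C_t$ has diameter at most $\tau$.
3. Report $\hat\theta_t$.

By Lemma 1 this rule is reliable for every $\rho_0$. Below the threshold it may never stop.

## 4 Examples

From now on, the *two-point law with parameter $p$* is the law of
$$\varepsilon=a(B-p),\qquad B\sim\text{Bernoulli}(p),\qquad a=\{p(1-p)\}^{-1/2}. \tag{4.1}$$
It satisfies A1, and $E\varepsilon^4\le1/p$ when $p\le1/2$. If $m(x)=\theta^*+\rho(x-\theta^*)$ with $\theta^*=ap/(1-\rho)$, then (2.1) becomes
$$X_{i+1}=\rho X_i+aB_i,\qquad\text{so that}\qquad X_i=a\sum_{j<i}\rho^jB_{i-1-j}. \tag{4.2}$$

### 4.1 Example I: Genetic Linkage Model

XBW add artificial $\mathcal N(0,0.1^2)$ errors to the EM map $m(\theta)=(159\theta+68)/(197\theta+144)$, whose fixed point is $\theta^*\approx0.6268$. Within distance $0.125$ of $\theta^*$ we have $0<m'(\theta)=9500/(197\theta+144)^2<0.2$.

Replace the normal errors by equiprobable errors $\pm0.1$, which have the same mean and variance. A chain started within $0.125$ of $\theta^*$ stays there, because $0.2\times0.125+0.1=0.125$. Every later iterate is therefore at least $0.1-0.025=0.075$ from $\theta^*$. However long the run, it evaluates $m$ in this gap at most once, at its starting value.

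### 4.2 Example II: An Empty Smoothing Window Above the Threshold

In (4.2) take $\rho=0.6$ and $p=\rho^{10}/(1+\rho)$. Then $\theta^*/a=\rho^{10}+\rho^{12}+\cdots$. Since $\rho/(1-\rho^2)=15/16$, a sum $\sum d_j\rho^j$ with $d_j\in\{0,1\}$ whose digits first differ from these at index $n$ is at least $\rho^n/16$ from $\theta^*/a$. Agreement through index $n$ has probability at most $p^{(n-10)/2}$. Hence, uniformly in $i$,
$$P(|X_i-\theta^*|\le h)\le Ch^{D},\qquad D=\frac{\log(1/p)}{2\log(1/\rho)}\approx5.46 .$$

The bandwidth of XBW is $h_t=O\{(\log t/t)^{1/5}\}$, and $th_t^D\to0$. With probability tending to one, their smoothing window at $\theta^*$ contains no data. By Theorem 3, this fixed point can still be estimated at a polynomial rate.

### 4.3 Example III: State-Dependent Scale and Two Parameters

The positive results need both a constant scale and a scalar parameter. Fix any $\rho\in(0,1)$. In each of the two models below, the path avoids a fixed neighborhood of the fixed point. Adding a small smooth bump to $m$ in that neighborhood moves the fixed point and leaves the path unchanged.

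*State-dependent scale.* Use the errors (4.1) with $p<1-\rho$, and put $A=a(1-p)$. Let $V_i=X_i-\theta^*$ satisfy
$$V_0=-\tfrac12,\qquad V_{i+1}=\rho V_i+s(V_i)\varepsilon_i,\qquad s(v)=1-\rho v/A .$$
If $B_i=1$ then $V_{i+1}=A$. Otherwise $V_{i+1}=F(V_i)$, where $F(v)=\rho v/(1-p)-ap$ is an increasing contraction with a negative fixed point. The path therefore lies in the $F$-orbits of $-1/2$ and $A$. These lie in a bounded interval on which $s\ge1-\rho$, and $s$ may be redefined elsewhere.

Both orbits converge to the negative fixed point of $F$, and the first is entirely negative. The second contains zero only if $\rho^j(1-\rho)=p(1-p)^j$ for some $j$. For all but countably many $p$, the path thus avoids a neighborhood of zero. The slope of $s$ can be made arbitrarily small by taking $p$ small.

*Two parameters.* For $0<\tau<1-\rho$ let
$$m(x,y)=\Big(\rho x,\ \rho y+\frac{\tau x^2}{1+x^2}\Big).$$
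This contraction fixes the origin, and its Jacobian is within $\tau$ of $\rho I$. Let the errors have independent coordinates, the first equal to $\pm1$ with equal probabilities and the second given by (4.1) with $ap\le\rho\tau/20$. Their covariance matrix is the identity.

Of two successive first coordinates, one has absolute value at least $1/2$. Therefore
$$y_{i+2}\ge\rho^2y_i+\rho\tau/5-2ap\ge\rho^2y_i+\rho\tau/10 .$$
If $y_0=1$, then $y_1\ge19\rho/20$, and so $y_i\ge\rho\tau/10$ for all $i$.

## 5 Conclusions and Extensions

Within the class A1–A3, the positive density condition can be dropped exactly when $\rho_0\ge1/2$. The price of uniformity over error laws is a rate slower than every power of $t$, and assuming a positive density does not reduce that price.

The rates are asymptotic and on a logarithmic scale. For $k=3$ and $\rho=0.6$, the leading expression $\exp\{-4.29\sqrt{\log t}\}$ exceeds $t^{-2/5}$ only when $\log t$ is larger than about $115$. Theorem 2 therefore limits what can be guaranteed, and does not predict the error of a short run. The obstructions in Theorem 1(i) and Example III apply at every run length. All results concern the abstract update model, and we do not claim that the least favorable models arise from a missing data likelihood.

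We have not determined the exact constant for a fixed slope interval of positive length, or a formula for $\gamma(\rho)$ beyond the range of Proposition 1(ii). It would also be useful to know which moment conditions restore identification in several dimensions.

## Appendix

### A.1 Proof of Proposition 1

Fix $1/2<\rho<1$ and put $\lambda=\log(1/\rho)$. The *remainders* of a number $r_0$ along digits $d_j\in\{0,1\}$ are
$$r_{j+1}=\frac{r_j-d_j}{\rho},\qquad\text{that is,}\qquad r_n=\rho^{-n}\Big(r_0-\sum_{j<n}d_j\rho^j\Big). \tag{A.1.1}$$
The *greedy* rule takes $d_j=1$ exactly when $r_j\ge1$. If $r_j\in[0,1/\rho]$, it gives $0\le r_j-d_j\le1$, and hence $r_{j+1}\in[0,1/\rho]$.

*Proof of (i).* Subtract from $x\in(0,1]$ the largest power $\rho^j\le x$. Since $\rho^j\ge\rho x$, what is left is at most $(1-\rho)x<\rho^j$. Repeating this step uses distinct powers, so $\Delta_w\le(1-\rho)^w$. This gives the lower bound on $\gamma$.

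For $n\ge w$, discarding the terms with $j\ge n$ puts every point of $S_w$ within $\rho^n/(1-\rho)$ of one of at most $(en/w)^w$ numbers. Hence
$$2(en/w)^w\{\Delta_w+\rho^n/(1-\rho)\}\ge1 .$$
Take $n=Mw$, where $M$ is a positive integer with $eM\rho^M<1$. Then $\Delta_w\ge(eM)^{-w}/4$ for large $w$. Thus every $\Delta_w$ is positive and $\gamma\le1+\log M$. For $\rho$ near 1 we may take $M=\lceil2\lambda^{-1}\log(1/\lambda)\rceil$, which gives the asymptotic formula.

*Proof of (ii).* The function $\Phi$ is strictly increasing, and $\Phi(1/2)<1<\Phi(1)$. For any digits,
$$\sum_{j\ge1}d_{i+j}\rho^j=(1-\rho)\sum_{j\ge1}(d_{i+1}+\dots+d_{i+j})\rho^j. \tag{A.1.2}$$

Let $\alpha>\alpha(\rho)$, and choose $J$ such that the first $J$ terms of $\Phi(\alpha)$ sum to more than 1. For the greedy digits of any $x\in[0,1]$, the left side of (A.1.2) equals $r_i-d_i\le1$. So for each $i$, some $j\le J$ has $d_{i+1}+\dots+d_{i+j}\le\lceil j\alpha\rceil-1\le j\alpha$. Concatenating these blocks shows that the first $n$ digits contain at most $n\alpha+J+1$ ones. They approximate $x$ within $\rho^{n-1}$, so $\gamma\ge\lambda/\alpha$.

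Conversely, let $\alpha\ge1/2$ satisfy $\Phi(\alpha)<1$. Put $d_0=0$ and $d_j=\lceil j\alpha\rceil-\lceil(j-1)\alpha\rceil$ for $j\ge1$, and let $x=\sum d_j\rho^j=\Phi(\alpha)$. Any block $d_{i+1},\dots,d_{i+j}$ has at most $\lceil j\alpha\rceil$ ones, and at most $\lceil j(1-\alpha)\rceil\le\lceil j\alpha\rceil$ zeros.

Apply (A.1.2) to these digits and to their complements. It follows that a digit sequence first differing from $(d_j)$ at index $i$ represents a number at least $\rho^i\{1-\Phi(\alpha)\}$ from $x$. A sequence with at most $w$ ones must differ at some index $i\le w/\alpha+1$. Therefore $\gamma\le\lambda/\alpha$. Optimizing over $\alpha$ in the two bounds proves (ii). □

### A.2 A Lower Bound on the Stationary Mass

In this section $\rho_0=\rho_1$ is allowed. We first show that digits can be chosen robustly. Let $g$ be differentiable with $g(0)=0$ and $\rho_0\le g'\le\rho_1$, and consider the perturbed recursion
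$$r_{j+1}=g^{-1}(r_j-d_j-\xi_j). \tag{A.2.1}$$

Let $n,w$ be positive integers and let $0<\eta\le1/2$. Call the triple $(n,w,\eta)$ *admissible* if the following holds for every such $g$ and every $r_0\in[0,2]$. There are digits $d_0,\dots,d_{n-1}$, with at most $w$ ones, and signs $s_0,\dots,s_{n-1}$, such that $r_n\in[0,2]$ whenever $0\le s_j\xi_j\le\eta$ for all $j$.

For fixed $g$, each of the finitely many choices works on a closed set of values $r_0$, so the choice can be made measurably. Put
$$\Gamma=\frac nw\log\frac1{\rho_1},\qquad\omega=1-\frac{\log\rho_1}{\log\rho_0}\in[0,1).$$
From here on, constants may also depend on the triple.

**Lemma 2.** *(a) If $\rho_0\ge1/2$, the triple $(1,1,1/2)$ is admissible.*

*(b) Let $1/2<\rho<1$ and $0<\gamma'<\gamma(\rho)$. There are $\zeta>0$ and a triple that is admissible, with $\Gamma>\gamma'$, whenever $[\rho_0,\rho_1]\subset[\rho-\zeta,\rho+\zeta]$.*

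*Proof.* (a) Choose $d_0$ so that $r_0-d_0\in[0,1]$. Require $\xi_0\le0$ if $r_0-d_0\le1/2$, and $\xi_0\ge0$ otherwise. Then $r_0-d_0-\xi_0\in[0,1]$, and $g^{-1}([0,1])\subset[0,2]$.

(b) We begin with the unperturbed recursion (A.1.1). Constants here depend only on $\rho$. For a large integer $v$, let $N$ be the largest integer with $\rho^N\ge4\Delta_v$. For each $x\in[0,1]$ there is $y\in S_v$ with $0\le x-y\le\rho^N$. Indeed, take $y=0$ if $x\le\rho^N$, and otherwise approximate $x-\rho^N/2$.

The remainders of $x$ along the digits of $y$ are nonnegative, and $r_N\le1+1/(1-\rho)$. Let $j^*\le N$ be the last index with $r_{j^*}\le1/\rho$, and replace the digits from $j^*$ onward by greedy digits. This increases none of $r_0,\dots,r_N$, and the new $r_N$ lies in $[0,1/\rho]$. Since
$$\sum_{j<N}d_j=r_0+(1-\rho)\sum_{0<j<N}r_j-\rho r_N,$$
the new string has at most $v+C$ ones among its first $N$ digits.

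Now start from any $r_0\in[0,2]$. While the remainder exceeds 1, the digit 1 lowers it by at least $(2\rho-1)/\rho$ and keeps it nonnegative. It therefore reaches $[0,1]$ in at most $j_0=\lceil\rho/(2\rho-1)\rceil$ steps. Follow with the $N$ digits above, and pad greedily to length $n=N+j_0$. We obtain $r_n\in[0,1/\rho]$ with at most $w=v+C$ ones, where $C$ is taken to be an integer. Since $N\lambda\ge\log(1/\Delta_v)-C$, we can fix $v$ so that $n\lambda/w>\gamma'$.

Put $\vartheta=1-1/(2\rho)\in(0,1/2)$. For small $\zeta$ we have $|g^{-1}(y)-y/\rho|\le C\zeta|y|$. As $n$ is fixed, we can choose $\zeta$ and $\eta$ so that (A.2.1) and (A.1.1) give values of $r_n$ within $\vartheta$ of each other, for all $g$, all $r_0\in[0,2]$, all digits and all $|\xi_j|\le\eta$. Decreasing $\zeta$ also ensures $\Gamma>\gamma'$.

If $r_0\ge\vartheta\rho^n$, use the digits constructed for $r_0-\vartheta\rho^n$, with any signs. The unperturbed $r_n$ lies in $[\vartheta,2-\vartheta]$, so the perturbed one lies in $[0,2]$. If $r_0<\vartheta\rho^n$, use only zeros and require $\xi_j\le0$. Then $0\le r_n\le2\vartheta$. □

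Let $\mu=E|\varepsilon_i|\in(0,1]$ and $u=\log(1/\mu)$. Compose the random maps $x\mapsto m(x)+\varepsilon_i$ in reverse order, starting at $\theta^*$, as in Diaconis and Freedman (1999). Successive compositions differ by at most $\rho_1^i|\varepsilon_i|$, so they converge in $L^1$. The law $\pi$ of the limit is stationary, and
$$E_\pi|X-\theta^*|\le\mu/(1-\rho_1). \tag{A.2.2}$$

**Lemma 3.** *Assume A1–A2 with $\rho_0\ge1/2$, and fix an admissible triple. There is a sign $\sigma$, depending on $\nu$, such that for $0\le\sigma(x-\theta^*)\le\mu/8$ and $0<b\le\mu$,*
$$-\log\pi([x-b,x+b])\le\frac{2u\log(\mu/b)+4\omega u^2}{\Gamma}+C\{1+\log(1/b)\}. \tag{A.2.3}$$

*Proof.* Translate so that $\theta^*=0$.

*Step 1: two clusters of errors.* By Markov's inequality, $\nu([-2\mu,2\mu])\ge1/2$. Hence some closed interval $E_0\subset[-2\mu,2\mu]$ of length at most $\eta\mu/8$ has $\nu(E_0)\ge c$. Let $\beta_0\in E_0$ be a median of $\nu$ conditioned on $E_0$. Reflecting the model if necessary, we may assume that $\beta_0\le0$. We then prove the claim with $\sigma=1$.

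The positive part of $\varepsilon$ has mean $\mu/2$. Values below $\mu/8$ contribute at most $\mu/8$ to this mean. So do values above $8/\mu$, because $E\varepsilon^2=1$. Thus
$$E(\varepsilon;\ \mu/8\le\varepsilon\le8/\mu)\ge\mu/4.$$
Cover $[\mu/8,8/\mu]$ by its intersections with the intervals $[q_i/(1+\eta),q_i]$, where $q_i=8(1+\eta)^{-i}/\mu$ for $i\ge0$. Since $\sum q_i\le12/(\eta\mu)$, one of these intersections, $E_1$, has $\nu(E_1)\ge\eta\mu^2/48$.

Let $\beta_1\in E_1$ be the corresponding conditional median. In this proof put $a=\beta_1-\beta_0$, so that $\mu/8\le\beta_1\le a\le10/\mu$. Both $E_0$ and $E_1$ have length at most $\eta a$. For a digit $d$ and a sign $s$, let $E_{d,s}=\{e\in E_d:s(e-\beta_d)\ge0\}$. Then
$$\nu(E_{d,s})\ge c\mu^{2d}. \tag{A.2.4}$$
Each $e\in E_{d,s}$ equals $\beta_0+a(d+\xi)$ for some $\xi$ with $0\le s\xi\le\eta$. If $d=0$, we also have $|\xi|\le\mu/a$.

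*Step 2: the backward recursion.* Let $e_0,e_1,\dots$ be i.i.d. with law $\nu$. Set $x_0=x\in[0,\mu/8]$ and $x_{j+1}=m^{-1}(x_j-e_j)$. Let $z$ solve $m(z)+\beta_0=z$, so that $-2\mu/(1-\rho_1)\le z\le0$. Define
$$r_j=\frac{x_j-z}{a},\qquad g(y)=\frac{m(z+ay)-m(z)}{a}.$$
Before seeing $e_j$ we *request* a pair $(d_j,s_j)$. The request is *met* if $e_j\in E_{d_j,s_j}$. While the requests are met, $r_j$ follows (A.2.1) with $0\le s_j\xi_j\le\eta$. After a failure the requests may be arbitrary. With $K=4/(1-\rho_1)$, we have $0\le r_0\le3K\mu/(4a)$.

*Step 3: the initial requests.* We claim that there is a nonrandom $l\le C(1+u)$ with
$$a\rho_1^l\le C\mu e^{2\omega u}, \tag{A.2.5}$$
and a rule for the first $l$ requests, using at most $C$ ones, that gives $r_l\in[0,2]$ if they are all met.

Suppose first that $a\ge K\mu$. Let $l$ be the largest integer with $\rho_0^l\ge K\mu/a$, and request $(0,-1)$ each time. Then $0\le r_{j+1}\le(r_j+\mu/a)/\rho_0$, so $r_l\le\rho_0^{-l}K\mu/a\le1$. Also
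$$a\rho_1^l=a(\rho_0^l)^{1-\omega}\le C\mu(a/\mu)^\omega.$$
The claim follows from $a/\mu\le10e^{2u}$.

Suppose instead that $a<K\mu$, so that (A.2.5) holds for every $l$. Request $(1,1)$ as long as $r_j>2$. We have $x_0\le\mu/8\le e_j$, and $m^{-1}(y)\le y$ for $y\le0$. By induction, each such step gives $x_{j+1}\le x_j-\mu/8$. Thus $r_j$ falls by at least $1/(8K)$, and it stays nonnegative because $r_j-1-\xi_j>0$. Once it lies in $[0,2]$, keep it there by Lemma 2(a). Since $r_0\le8K$, the value $l=\lceil64K^2\rceil$ suffices.

*Step 4: the remaining requests.* Follow with $M$ blocks of $n$ requests given by the admissible triple, and put $T=l+Mn$. If all requests are met, then $r_T\in[0,2]$, so $|x_T|\le Ca$. Take $X'\sim\pi$ independent of the $e_j$. By (A.2.2), $|X'|\le K\mu\le8Ka$ with probability at least $1/2$.

Run the chain forward with the errors $e_{T-1},\dots,e_0$. Started at $x_T$, it ends at $x$. Started at $X'$, it ends at a variable with law $\pi$. On the two events just described, these endpoints differ by at most
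$$Ca\rho_1^T\le C\mu\exp(2\omega u-\Gamma wM).$$
Let $M$ be the least positive integer that makes the right side at most $b$. Then $T\le C\{1+\log(1/b)\}$. When all requests are met, the number of ones requested is at most
$$W=\{\log(\mu/b)+2\omega u\}/\Gamma+C.$$

Finally, the product $\prod_{j<T}\mathbf 1\{e_j\in E_{d_j,s_j}\}/\nu(E_{d_j,s_j})$ has mean one, by successive conditioning. It vanishes unless all requests are met, and by (A.2.4) it never exceeds $c^{-T}\mu^{-2W}$. All requests are therefore met with probability at least $c^T\mu^{2W}$. Hence $\pi([x-b,x+b])\ge c^T\mu^{2W}/2$, which gives (A.2.3). □

### A.3 Upper Bounds on the Risk

*Proof of Lemma 1.* Fix a cell $I$, and sum $\varepsilon_i$ over those $i<t$ that are among the first $\delta^{-4}$ visit times of $I$. As $t$ varies, this is a martingale with second moment at most $\delta^{-4}$. By Doob's maximal inequality, its absolute value ever exceeds $\delta^{-3}$ with probability at most $\delta^2$. There are $4/\delta$ cells. Outside an event of probability $4\delta$, every full cell therefore has $|\bar X_I-m(x_I)|\le\delta+\delta/2$. □

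**Lemma 4.** *Assume A1–A3 with $\rho_0\ge1/2$, and fix an admissible triple. There are constants $h_0$ and $C$ with the following property. Let $h\le h_0$, $H=\log(1/h)$, $\delta\le h^k$ and $\bar u=\min(u,kH)$. If*
$$\log t\ge\frac{2\bar u(H-\bar u)_++4\omega\bar u^2}{\Gamma}+CH+6\log(1/\delta), \tag{A.3.1}$$
*then with probability at least $1-C\delta$,*
$$\theta^*\in\mathcal C_t\subset[\theta^*-Ch^k,\theta^*+Ch^k].$$
*In particular, $E|\hat\theta_t-\theta^*|\le Ch^k$.*

*Proof.* We first turn stationary mass into full cells. Suppose that
$$b\ge\frac{\delta}{40k},\qquad[x-2b,x+2b]\subset(-2,2),\qquad t\,\pi([x-b,x+b])\ge\delta^{-6}. \tag{A.3.2}$$
Let $\phi$ be the trapezoidal function equal to 1 on $[x-b,x+b]$ and to 0 outside $[x-2b,x+2b]$. Its Lipschitz constant is at most $C/\delta$. Coupling with a stationary chain that has the same errors gives
$$|E\{\phi(X_{i+j})\mid X_i=y\}-E_\pi\phi|\le C\rho_1^j/\delta\qquad\text{for }|y|\le2.$$

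Let $V=\sum_{i<t}\phi(X_i)$. Since $X_0=0$, we obtain $EV\ge\delta^{-6}-C/\delta\ge\delta^{-6}/2$ for small $h_0$. The same bound gives
$$\operatorname{Cov}\{\phi(X_i),\phi(X_{i+j})\}\le C\delta^{-1}\rho_1^j\,E\phi(X_i),$$
so $\operatorname{Var}V\le C\delta^{-1}EV$. By Chebyshev's inequality, $V\ge\delta^{-6}/4$ with probability at least $1-C\delta^5$. If no full cell met $[x-2b,x+2b]$, we would have $V\le4\delta^{-5}<\delta^{-6}/4$. Thus, under (A.3.2), a full cell meets this interval with probability at least $1-C\delta^5$.

Now work on the event of Lemma 1. Let $\tilde m$ be any map satisfying A2–A3 and (2.2), and put $D=\tilde m-m$. Then $|D'|\le1$, $|D^{(k)}|\le2L$, and $|D|\le5\delta$ on every full cell. The fixed point of $\tilde m$ is within $|D(\theta^*)|/(1-\rho_1)$ of $\theta^*$, so it suffices to bound $D(\theta^*)$.

If $\mu\le h^k$, take $x=\theta^*$ and $b=2h^k/(1-\rho_1)$. By (A.2.2), $\pi([x-b,x+b])\ge1/2$, so (A.3.2) holds. With the required probability, $|D(\theta^*)|\le5\delta+2b\le Ch^k$.

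If $\mu>h^k$, then $\bar u=u$. Take $b=\min(h,\mu)/(40k)$ and the $k$ centers $\theta^*+5\sigma jb$, for $1\le j\le k$. Here $\log(\mu/b)=(H-u)_++\log(40k)$, and both $u$ and $\log(1/b)$ are at most $CH$. Lemma 3 and (A.3.1) give (A.3.2) at each center.

With the required probability, we obtain $k$ points in full cells that are at least $b$ apart and within $(5k+2)b$ of $\theta^*$. Lagrange interpolation at these points, with its remainder term, gives
$$|D(\theta^*)|\le5\delta k(5k+2)^{k-1}+\frac{2L\{(5k+2)b\}^k}{k!}\le Ch^k .$$
The risk bound follows because $|\hat\theta_t-\theta^*|\le2$ and $\delta\le h^k$. □

For every $\nu$, the first term on the right of (A.3.1) is at most $(1+8k^2\omega)H^2/(2\Gamma)$. Take $\delta$ as in Theorem 1(ii), and let $H=A\sqrt{\log t}$ with $0<A^2<2\Gamma/(1+8k^2\omega)$. For large $t$, both $\delta\le h^k$ and (A.3.1) hold in every model. Hence
$$\liminf_{t\to\infty}\frac{\log(1/R_t)}{\sqrt{\log t}}\ge k\sqrt{\frac{2\Gamma}{1+8k^2\omega}}, \tag{A.3.3}$$
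and the same holds for the maximal risk of $\hat\theta_t$.

If $E\varepsilon^4\le\kappa$, Hölder's inequality gives $1\le\mu^{2/3}\kappa^{1/3}$, that is, $2u\le\log\kappa$. Take $1/\delta=\lceil h^{-k}\rceil$. Then (A.3.1) holds once
$$\log t\ge\{H(\log\kappa+C)+\log^2\kappa\}/\Gamma.$$
Therefore
$$\liminf_{t\to\infty}\frac{\log\{1/R_t(\kappa)\}}{\log t}\ge\frac{k\Gamma}{\log\kappa+C}. \tag{A.3.4}$$

### A.4 Lower Bounds on the Risk

The first lemma is Le Cam's two-point method (see Tsybakov, 2009), in coupling form.

**Lemma 5.** *Let $\rho_0<\rho<\rho_1$, $0\le\theta\le1/2$ and $0<h\le1/2$. Let $m_0(x)=\theta+\rho(x-\theta)$, and let $\nu$ satisfy A1. In this model, let $G$ be the event that $|X_i-\theta|>h$ for all $i<t$. There is a map $m_1$ satisfying A2–A3, with fixed point at least $ch^k$ from $\theta$, whose path under the same errors agrees on $G$ with that of $m_0$ up to time $t$. Consequently $R_t\ge ch^kP(G)/2$.*

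*Proof.* Fix a smooth function $\psi$ supported in $[-1,1]$ with $\psi(0)=1$. Put $m_1(x)=m_0(x)+ch^k\psi\{(x-\theta)/h\}$. For a small $c$ not depending on $h$ or $\theta$, the derivative bounds in A2–A3 hold. The function $m_1(x)-x$ has slope in $(-1,0)$, equals $ch^k$ at $\theta$, and is negative at $\theta+h$. Its root therefore lies in $[\theta+ch^k,\theta+h]\subset[-1,1]$.

The two maps agree outside $[\theta-h,\theta+h]$, so the paths agree on $G$. On that event, the absolute errors of any estimator in the two models sum to at least $ch^k$. □

**Lemma 6.** *Let $1/2<\rho<1$. There are $q_0$ and $C_0$, depending only on $\rho$, with the following property. For every $w\ge1$ and $0<q\le q_0$ there is $p\in(\rho q,q]$ such that, in the notation of (4.1), $\theta=ap/(1-\rho)\le1/2$ and*
$$P\Big(\Big|a\sum_{j<i}\rho^jB_j-\theta\Big|\le\frac{\sqrt q\,\Delta_w}{3}\Big)\le(C_0q)^w\qquad\text{for all }0\le i\le\infty. \tag{A.4.1}$$

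*Proof.* Let $x$ attain the maximum in (2.4). Since $1\in S_w$, we have $x\le1-\Delta_w$. Also $x>\rho$. Otherwise $\rho S_w\subset S_w$ would put $x/\rho\in[0,1]$ at distance at least $\Delta_w/\rho>\Delta_w$ from $S_w$.

For $q\le\rho(1-\rho)$ we can therefore choose an integer $l\ge0$ with $p=(1-\rho)\rho^lx\in(\rho q,q]$. Then $\theta=a\rho^lx$, which is at most $1/2$ if $q_0$ is small. Moreover,
$$a\rho^l\ge\theta\ge\sqrt{\rho q}/(1-\rho)\ge\sqrt q.$$

On the event in (A.4.1), the sum $\sum_{j<i}\rho^{j-l}B_j$ is thus within $\Delta_w/3$ of $x$. It is less than 1, so it has no nonzero term with $j<l$. Let $n$ be the least integer with $\rho^n/(1-\rho)\le\Delta_w/3$. By Proposition 1(i) and the positivity of $\Delta_w$, we have $n\le Cw$.

Discarding the terms with $j\ge l+n$ leaves a number within $2\Delta_w/3$ of $x$, which cannot belong to $S_w$. More than $w$ of $B_l,\dots,B_{l+n-1}$ must then equal 1. This has probability at most $2^np^w\le(C_0q)^w$. □

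Now let $\rho\in(\rho_0,\rho_1)$ with $\rho>1/2$. For $q<\min(q_0,1/C_0)$ take
$$w=\Big\lceil\frac{\log(2t)}{\log\{1/(C_0q)\}}\Big\rceil,\qquad h=\frac{\sqrt q\,\Delta_w}{3},$$
and use the two-point law supplied by Lemma 6. By (4.2) and a union bound, the event $G$ of Lemma 5 has probability at least $1/2$. Hence
$$\log(1/R_t)\le\frac k2\log(1/q)+k\log(1/\Delta_w)+C. \tag{A.4.2}$$
By (2.4), $\log(1/\Delta_w)\le\{\gamma(\rho)+o(1)\}w$ as $w\to\infty$. The choice $\log(1/q)=\sqrt{2\gamma(\rho)\log t}$ gives
$$\limsup_{t\to\infty}\frac{\log(1/R_t)}{\sqrt{\log t}}\le k\sqrt{2\gamma(\rho)}. \tag{A.4.3}$$
For large $\kappa$, take instead $q=1/(\rho\kappa)$. Then $E\varepsilon^4\le1/p\le\kappa$, so (A.4.2) applies to $R_t(\kappa)$ and gives
$$\limsup_{t\to\infty}\frac{\log\{1/R_t(\kappa)\}}{\log t}\le\frac{k\gamma(\rho)}{\log\kappa-C}. \tag{A.4.4}$$

### A.5 Proofs of the Main Results

*Proof of Theorem 1.* For (i), choose $\rho\in(\rho_0,\rho_1)$ with $\rho<1/2$. In Lemma 5 take $\theta=1/2$ and equiprobable errors $\pm1$. By induction $|X_i-\theta|\le1/(1-\rho)$, and therefore
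$$|X_{i+1}-\theta|\ge1-\frac{\rho}{1-\rho}>0.$$
For a small fixed $h$, the event $G$ is certain for every $t$. The models $m_0$ and $m_1$ then have the same path.

For (ii), combine (A.4.3) with (A.3.3), using the triple of Lemma 2(a). The risks at times $2^j$ are at most $e^{-c\sqrt j}$ for large $j$. They are summable, which gives almost sure convergence. □

*Proof of Theorem 2.* As $\rho_0\uparrow\rho$ and $\rho_1\downarrow\rho$, we have $\omega\to0$. By Lemma 2(b), $\Gamma$ can eventually be taken larger than any given $\gamma'<\gamma(\rho)$. The bounds (A.3.3) and (A.4.3) then give (2.5). The estimator does not depend on the triple, and its maximal risk is at least $R_t$, so the last assertion also follows. □

*Proof of Theorem 3.* Use (A.3.4) and (A.4.4), with Lemma 2(a) for the first assertion and Lemma 2(b) for the second. The constants in these two bounds do not depend on $\kappa$. □

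*Proof of Remark 1.* Restricting or revealing $\nu$ cannot increase the minimax risk, so only the lower bounds need attention. In each of them the two competing models share the same error law. Replace $\varepsilon_i$ by $\sqrt{1-s^2}\,\varepsilon_i+sZ_i$, where $0<s<1$ and the $Z_i$ are independent standard normal variables. The new law is a mixture of two normal laws, satisfies A1, and has fourth moment at most $\max(3,E\varepsilon_i^4)$.

For fixed $t$, the event $G$ is an open condition on finitely many errors. By Fatou's lemma, its probability under the new law is at least half its former value when $s$ is small. The lower bounds thus change by at most a factor of two. The stationary law is now a convolution with a normal law and has all moments. Its density is bounded, continuous and positive, as C4 requires. □

*Proof of Theorem 4.* The series has the stationary law for $m(x)=\rho x$. Take $\rho_0=\rho_1=\rho$, so that $\omega=0$, and put $H=\log(1/h)$. We bound the negative logarithm of the probability in three cases.

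- If $\mu\ge h$, Lemma 3 with $x=0$ and $b=h$ gives the bound $2u(H-u)/\Gamma+C(1+H)\le H^2/(2\Gamma)+C(1+H)$.
- If $(1-\rho)h/2\le\mu<h$, the same lemma with $b=\mu$ gives the bound $C(1+H)$.
- If $\mu<(1-\rho)h/2$, (A.2.2) gives the bound $\log2$.

By Lemma 2(b), $\Gamma$ may exceed any $\gamma'<\gamma(\rho)$. This proves the lower bound on the probability.

For the upper bound, fix $\gamma''>\gamma(\rho)$. Apply Lemma 6 with $i=\infty$, $q=9h$ and $w=\lfloor H/(2\gamma'')\rfloor$. For small $h$ we have $\Delta_w\ge e^{-\gamma''w}\ge\sqrt h$, so the radius in (A.4.1) is at least $h$. Since $a\sum\rho^jB_j-\theta=\sum\rho^j\varepsilon_j$, the probability for this error law is at most
$$(9C_0h)^w=\exp[-\{1+o(1)\}H^2/(2\gamma'')].$$
Letting $\gamma''\downarrow\gamma(\rho)$ completes the proof. □

*Proof of Corollary 1.* For the upper bound, choose $h$ so that $2Ch^k=\tau$, with $C$ as in Lemma 4, and put $1/\delta=\lceil h^{-k}\rceil$. For small $\tau$, the rule of Section 3 is reliable by Lemma 1. By Lemma 4, it stops by time $\exp\{C\log^2(1/\tau)\}$ with probability at least $1-C\delta\ge3/4$.

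For the lower bound, suppose that two models have fixed points more than $2\tau$ apart, and that their coupled paths agree up to time $t$ with probability at least $1/2$. If the paths agree and a rule stops by time $t$, its report is wrong in at least one of the models. A reliable rule therefore stops by time $t$ with probability at most $1/2+2/10<3/4$ in the first model.

When $\rho_0\ge1/2$, Section A.4 supplies such a pair for every large $t$ with $\exp(-C\sqrt{\log t})>2\tau$. When $\rho_0<1/2$ and $\tau$ is small, Theorem 1(i) supplies one for every $t$. □
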